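# Dense Attention Needs Its Diagonal: Lower Bounds for Fixed-Size Masked Transformers without Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers remain universal approximators when no token may attend to itself (Shi et al., 2021). We ask whether this can be strengthened to a simulation of dense attention whose size does not depend on the accuracy. We work in the same model: softmax attention, ReLU feed-forward layers, input-independent masks and no layer normalization. Call a row of a mask *full* if none of its entries is masked. A dense block with $d$ heads on $n$ tokens has $nd$ full rows. We exhibit such a block that no fixed architecture with fewer than $nd$ full rows approximates arbitrarily well, whatever its depth, width, number of heads and weights. In particular, no fixed diagonal-free architecture does. The count is tight: with a symmetric mask that has $k\ge1$ full rows, the least number of heads that suffices lies between $\lceil nd/k\rceil$ and $\lceil nd/k\rceil+2$. We also show that strongly connected masks form a strict hierarchy indexed by their longest row. Finally, for $n\ge3$ and suitable fixed bounds on the block size and weights, a diagonal-free Transformer needs depth $(\log\log(1/\epsilon))^{\Theta(1)}$ to approximate our block within $\epsilon$.

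## 1 Introduction

Self-attention (Vaswani et al., 2017) compares every token with every token, and a sparse Transformer discards some of these comparisons by means of a mask. The usual theoretical justification for a mask is a universal approximation theorem (Yun et al., 2020b; Zaheer et al., 2020). Such theorems are now known to need little more than connectivity (Cheng et al., 2025), so they hardly distinguish one mask from another.

The diagonal is a natural test case for a finer comparison. In their study of SparseBERT, Shi et al. (2021) learn an importance score for each attention position and find that the diagonal ranks last. They prove that universal approximation survives its removal, and they suggest that the skip connection carries what the diagonal would have contributed. This suggests a stronger statement: every dense Transformer should be matched, to any accuracy, by a diagonal-free one of some fixed larger size.

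In this paper, we show that the stronger statement fails in the normalization-free model in which these theorems are proved. The skip connection supplies the value of a token, but it does not supply that token's term in the softmax denominator. A denominator with $n$ terms cannot be assembled from a bounded number of shorter ones, even in the limit of diverging weights. Moreover, each of the $nd$ denominators in our example needs a full row of its own (Theorem 1). The diagonal entries may be moved to other tokens, heads or layers, but their number cannot be reduced by even one.

Three constructions show how sharp this is. For symmetric masks, the resulting bound on the number of heads is attained up to an additive 2 (Theorem 2). Among strongly connected masks, the length of the longest row decides which masks can simulate which (Theorem 4). Thus a star with $2n-1$ entries computes every dense Transformer exactly, while the diagonal-free mask with $n^2-n$ entries does not. If the depth may grow and $n\ge3$, the error without the diagonal falls doubly exponentially (Theorem 5). The obstruction therefore concerns high accuracy, and it does not conflict with the experiments of Shi et al.

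## 2 Related Work

### 2.1 Masked Transformer Blocks

Let $n\ge2$. A *mask* is a matrix $M\in\{0,1\}^{n\times n}$ with no zero row. The *length* of a row is its number of ones, and a row of length $n$ is *full*. A block first maps $Z\in\mathbb R^{n\times w_0}$ to

$$
Attn(Z)_i=Z_i+\sum_h\sum_{j}\frac{M^h_{ij}\,e^{\langle Z_iW_Q^h,\,Z_jW_K^h\rangle}}{\sum_l M^h_{il}\,e^{\langle Z_iW_Q^h,\,Z_lW_K^h\rangle}}\;Z_jW_V^hW_O^{h\top},
$$

and then applies $z\mapsto z+\mathrm{ReLU}(zW_1+b_1)W_2+b_2$ to each token. A Transformer embeds $X\in[0,1]^{n\times d}$ as $XW_{\rm in}+E$, where $E$ is a learned positional encoding. It then applies $L\ge1$ blocks and a token-wise linear map to $\mathbb R^{n\times d}$.

All dimensions are unrestricted. A block may have any number of heads, including none, and each head has its own mask. A Transformer is *dense* if all its rows are full. It is an *$M$-Transformer* if all its heads use $M$. As in the analyses of Yun et al. (2020a,b) and Shi et al. (2021), there is no layer normalization.

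An *architecture* fixes the dimensions and masks and leaves the weights $\theta$, including $E$, free. Its *size* is $s=nw(n+w)(L+H_{\rm tot})$, where $w$ is the largest of the input, embedding, head and feed-forward dimensions and $H_{\rm tot}$ is the total number of heads. Full rows are counted over all heads of all blocks. We write $d_p$ for the $L^p$ distance on $[0,1]^{n\times d}$, where $1\le p\le\infty$.

**Definition 1.** An architecture $g_\theta$ *reproduces* a function $F$ if $\inf_\theta d_p(F,g_\theta)=0$.

All our results hold for every $p$. Reproduction asks for less than exact representation, because the function classes of fixed architectures are usually not closed (Petersen et al., 2021).

### 2.2 Expressive Power of Sparse Transformers

Universal approximation is proved for dense attention by Yun et al. (2020a), for sparse patterns by Yun et al. (2020b) and Zaheer et al. (2020), and for the diagonal-free mask by Shi et al. (2021). Cheng et al. (2025) treat general connected patterns. These results need either positional encodings or a target that shares the symmetries of the mask. In all of them the size grows with the accuracy.

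In the other direction, Zaheer et al. (2020) show that masks with $\tilde O(n)$ entries need $n^{1-o(1)}$ layers for a task solved by one dense layer, assuming the orthogonal vectors conjecture. Sanford et al. (2024) give communication lower bounds for Longformer-type masks of limited width and precision, and Ding (2026) gives average-case lower bounds for sparse attention. These arguments exploit sparsity. Ours is unconditional, allows any width and arbitrary real weights, and applies when only one entry is missing. Its price is the demand for arbitrarily high accuracy. Saha et al. (2026) bound the total arithmetic cost of evaluating a Transformer, which is a different resource. For causal hard attention, masking the diagonal can even increase the class of recognized languages (Yang et al., 2024).

Several ingredients of our proof have precedents. Fefferman (1994) identifies sigmoid networks from their poles. Marcotte and Bruna (2026) apply the Ax–Schanuel theorem to attention in a proof of universal interpolation. Grillo and Hofmann (2025) separate sparse maxout networks by the dimensions of associated polytopes, which parallels our dimension count. Effective algebraic bounds along polynomial vector fields appear in Novikov and Yakovenko (1999).

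## 3 How Many Diagonal Entries Can Be Dropped?

### 3.1 A Lower Bound on Full Rows

Our target is one dense block with $d$ heads of size one, where head $c$ acts on coordinate $c$:

$$
f_{n,d}(X)_{ic}=X_{ic}+\frac{\sum_{j=1}^n X_{jc}\,e^{X_{ic}X_{jc}}}{\sum_{j=1}^n e^{X_{ic}X_{jc}}}.\tag{1}
$$

It is permutation equivariant, all its weights are 0 or 1, and it uses $nd$ full rows.

We prove the bound in a more general model. A *circuit* is a straight-line computation whose nodes are inputs, real parameters, and outputs of the gates

$$
u+v,\qquad u-v,\qquad uv,\qquad \mathrm{ReLU}(u),\qquad \mathrm{softmax}(u_1,\dots,u_m).
$$

The last gate has *arity* $m$ and has $m$ output nodes. An architecture of size $s$ is a circuit with $O(s)$ nodes, in which a row of length $m$ is a softmax gate of arity $m$.

**Theorem 1.** *Let $n\ge2$ and $d\ge1$. Let $g_\theta$ be an architecture of size $s$ with fewer than $nd$ full rows.*

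*(a) Over all real weights, $\inf_\theta d_p(f_{n,d},g_\theta)>0$.*

*(b) There is an absolute constant $C$ such that, whenever $B\ge2$ and $\|\theta\|_\infty\le B$,*
$$
d_p(f_{n,d},g_\theta)\ \ge\ B^{-2^{Cs^2\log s}}.
$$

*Both statements hold for every circuit with at most $s$ nodes, where $s\ge n^2d$, in which all softmax gates have arity at most $n$ and fewer than $nd$ have arity $n$.*

Every full row contains a diagonal entry, so an architecture that reproduces (1) keeps at least $nd$ diagonal entries in total. If one entry is removed from one head of (1), no fixed number of additional diagonal-free heads and layers makes up for it. For $n\ge3$, the circuit version also covers feed-forward layers with tanh, SiLU or SwiGLU, since a sigmoid is a softmax of arity 2.

### 3.2 Outline of the Proof

We restrict all functions to polynomial curves $t\mapsto\gamma_a(t)$ and proceed in three steps.

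**Step 1**: Exclude exact representation. By Ax's theorem, the exponentials in a ReLU-free circuit can be written as monomials in algebraically independent variables. Each softmax denominator becomes a Laurent polynomial. The exponents of any irreducible factor of a denominator of (1) span an affine space of dimension $n-1$. Such a factor cannot divide a polynomial with fewer than $n$ terms. A polynomial with $n$ terms can account for only one of the $nd$ denominators.

**Step 2**: Exclude limits with diverging weights. If the error tends to zero, there are weights in the field of transseries for which it is infinitesimal. We follow the real coefficients of these series through the circuit. A gate of arity $m$ only ever divides them by a sum of at most $m$ exponentials. A countability argument turns the constant terms into an exact formula, which Step 1 forbids. This gives (a).

**Step 3**: Make the gap explicit. Derivatives along the curve are polynomials in the node values. Step 1 and a multiplicity estimate show that a bounded number of these polynomials have no common zero on a compact semialgebraic set. An effective bound on their minimum gives (b).

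The complete proof is in Appendix A.

## 4 Masks That Reproduce Dense Attention

We now turn to constructions. Their proofs are in Appendix B.

### 4.1 Global Tokens

Call token $i$ *global* for $M$ if row $i$ is full.

**Theorem 2.** *Suppose that $M$ has $k\ge1$ global tokens and that every token attends to all of them, as is automatic when $M$ is symmetric. Every dense Transformer with $L$ blocks of $H$ heads is computed exactly on $[0,1]^{n\times d}$ by an $M$-Transformer with $O(L)$ blocks and $L(\lceil nH/k\rceil+2)$ heads in total.*

Each head with mask $M$ contributes $k$ full rows. Theorems 1 and 2 therefore give the following.

**Corollary 3.** *Let $M$ be symmetric with exactly $k$ full rows. If $k=0$, no architecture with mask $M$ reproduces $f_{n,d}$. Otherwise the least total number of heads with which it can be reproduced lies between $\lceil nd/k\rceil$ and $\lceil nd/k\rceil+2$.*

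Windows, strides and random entries thus change this number by at most two, unless they complete a row. Table 1 lists some cases at the sequence length used by Shi et al. Its third line is the border that they impose on their structured masks, with the corners included.

*Table 1. Heads needed to reproduce one dense head ($n=128$, $d=1$), from Corollary 3.*

| Mask | Sparsity | Full rows | Heads |
|---|---|---|---|
| No diagonal | 0.8% | 0 | no finite number |
| No diagonal, except at the first and last token | 0.8% | 2 | 64–66 |
| First and last row and column only | 96.9% | 2 | 64–66 |
| First row and column only | 98.4% | 1 | 128–130 |

### 4.2 A Hierarchy of Masks

Call $M$ *connected* if its directed graph is strongly connected. Let $\Delta(M)$ be the length of its longest row.

**Theorem 4.** *For connected masks $M$ and $M'$, the following are equivalent.*

1. *$\Delta(M')\le\Delta(M)$.*
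2. *Every $M'$-Transformer is computed exactly on $[0,1]^{n\times d}$ by an $M$-Transformer.*
3. *Every $M'$-Transformer is reproduced by some architecture with mask $M$.*

In particular, a connected mask reproduces all dense Transformers exactly when it has a full row. Such a mask has at least $2n-1$ entries, and the last mask in Table 1 attains this number. The diagonal-free mask has $\Delta=n-1$ and lies one level below the top.

### 4.3 Approximation Rate without the Diagonal

**Theorem 5.** *Let $M$ be connected with $\Delta(M)\ge2$, and let $F$ be a dense Transformer. As $\epsilon\to0$, there are $M$-Transformers $g$ with $d_\infty(F,g)\le\epsilon$ that have $O(\log\log(1/\epsilon))$ blocks of at most one head each. Their dimensions and weights are bounded independently of $\epsilon$. These bounds and the implied constant depend on $F$ and $n$.*

Take the diagonal-free mask with $n\ge3$. Fix sufficiently large bounds on the dimensions, the weights and the number of heads per block, so that $s=O(L)$. By Theorems 1(b) and 5, the least depth $L(\epsilon)$ that approximates $f_{n,d}$ within $\epsilon$ satisfies

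$$
\Omega\!\left(\sqrt{\frac{\log\log(1/\epsilon)}{\log\log\log(1/\epsilon)}}\right)\ \le\ L(\epsilon)\ \le\ O\big(\log\log(1/\epsilon)\big).
$$

## 5 Conclusion

In the normalization-free model, universal approximation without the diagonal cannot be improved to simulation at fixed size. Reproducing the dense block (1) takes all $nd$ of its full rows. For symmetric masks, this count determines the number of heads up to an additive two.

The absence of normalization is essential to the proof. If $v_{jl}=e^{(u_j+u_l)/2}$, then $\mathrm{softmax}(u)_j=v_{jj}/\|v\|_2$, so Step 1 fails once Euclidean normalization is a free operation. Normalization can thus supply the division that the skip connection cannot. We leave open the exact exponent of $\log\log(1/\epsilon)$, and an explicit form of Theorem 1(a) that is independent of the weights.

---

# Appendix

## A Proof of Theorem 1

It suffices to prove the circuit version. Put $N=nd$ and $f=f_{n,d}$, and let $K<N$ be the number of gates of arity $n$. Since $d_p\ge d_1/N$, we may take $p=1$.

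Identify the pair $(i,c)$ with the integer $\nu=(c-1)n+i\in\{1,\dots,N\}$. For $a\in\mathbb R^N$ define

$$
q_\nu(t)=a_\nu+t^\nu,\qquad \gamma_a(t)=(q_\nu(t))_{\nu},\qquad \mathrm{err}_\theta(a,t)=\|g_\theta(\gamma_a(t))-f(\gamma_a(t))\|_1 .
$$

For fixed $t\in[0,\frac12]$, the map $a\mapsto\gamma_a(t)$ translates $[0,\frac12]^N$ into the unit cube. Hence

$$
\int_{[0,1/2]^N}\int_0^{1/2}\mathrm{err}_\theta(a,t)\,dt\,da\ \le\ \tfrac12\,d_1(f,g_\theta).\tag{2}
$$

### A.1 Proof for Step 1

Let $\mathcal O$ be the ring of real-analytic functions of $t\in\mathbb R$. For $A\subseteq\mathcal O$, let $\mathrm{cl}(A)$ be the smallest $\mathbb Q$-subalgebra of $\mathcal O$ that contains $A$ and is closed under

$$
u\mapsto e^u\qquad\text{and}\qquad(u_1,\dots,u_m)\mapsto\frac1{e^{u_1}+\dots+e^{u_m}}\quad(1\le m<n).
$$

**Definition 2.** Let $\mathcal C\subseteq\mathbb R$. The ring of *level 0* over $\mathcal C$ is $\mathrm{cl}(\mathcal C\cup\{t\})$. If $R$ has level $l$ and $u_1,\dots,u_n\in R$, then $\mathrm{cl}\big(R\cup\{1/\sum_je^{u_j}\}\big)$ is a ring of *level $l+1$*.

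If $\mathcal C$ is countable, there are countably many such rings and each of them is countable.

We use the following theorem of Ax (1971). *If $w_1,\dots,w_r\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(t,w_1,\dots,w_r,e^{w_1},\dots,e^{w_r})$ has transcendence degree at least $r$ over $\mathbb C(t)$.*

**Lemma 6.** *Let $a\in\mathbb R^N$, let $\beta_{icj}>0$ be constants, and put*
$$
\psi_{ic}=\frac{\sum_{j=1}^n\beta_{icj}\,q_{jc}\,e^{q_{ic}q_{jc}}}{\sum_{j=1}^n\beta_{icj}\,e^{q_{ic}q_{jc}}}.
$$
*If a ring of level $l$ over any $\mathcal C$ contains every $\psi_{ic}$, then $l\ge N$.*

*Proof.* **Passing to Laurent polynomials.** The functions $\psi_{ic}$ are built from $t$ and constants by finitely many operations. Let $U$ be the finite set of all exponents that occur, including those inside inverted sums, together with the polynomials $q_{ic}q_{jc}$. Every element of $U$ lies in the field $\mathbb R(t,(e^u)_{u\in U})$.

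The image of $U$ in $\mathcal O/\mathbb R$ generates a finitely generated torsion-free abelian group. Choose a basis, represented by $w_1,\dots,w_r$ with $w_j(0)=0$, and put $y_j=e^{w_j}$. For $u\in U$, the function $e^u$ is a positive constant times a Laurent monomial in $y$. Each $w_j$ is an integer combination of elements of $U$ plus a constant, so $w_j\in\mathbb R(t,y)$. Ax's theorem now shows that $t,y_1,\dots,y_r$ are algebraically independent.

Thus $\mathcal L=\mathbb R[y_1^{\pm1},\dots,y_r^{\pm1}]$ and $\mathcal L[t]$ are unique factorization domains. Every inverted sum is a nonzero element of $\mathcal L$. By induction on the operations, each $\psi_{ic}$ is an element of $\mathcal L[t]$ divided by a product of inverted sums. Apart from at most $l$ exceptional sums, which have at most $n$ monomials, every inverted sum has fewer than $n$ monomials.

**Direction spaces.** For $0\ne F\in\mathcal L$, let $\mathrm{dir}(F)\subseteq\mathbb Q^r$ be the span of the differences of its exponent vectors. Its dimension is less than the number of monomials of $F$. A linear form $\omega$ on $\mathbb Q^r$ grades $\mathcal L$, and $F$ is homogeneous exactly when $\omega$ vanishes on $\mathrm{dir}(F)$. Factors of a homogeneous element are homogeneous, as one sees by comparing highest and lowest components. Therefore

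$$
G\mid F\quad\Longrightarrow\quad\mathrm{dir}(G)\subseteq\mathrm{dir}(F).\tag{3}
$$

Let $P_{ic}\in\mathcal L$ be the displayed denominator of $\psi_{ic}$. The polynomials $q_{ic}q_{jc}$, $1\le j\le n$, have distinct positive degrees. So the $n$ exponent vectors of $P_{ic}$ are linearly independent, and $\dim\mathrm{dir}(P_{ic})=n-1$. Viewed inside $\mathcal O/\mathbb R$, the space $\mathrm{dir}(P_{ic})$ consists of polynomials, and the largest degree among them is $(2c-1)n+i$. Hence these $N$ spaces are pairwise distinct.

**Counting.** Fix $(i,c)$, and let $G$ be an irreducible factor of the non-unit $P=P_{ic}$ in $\mathcal L$. We claim that $\mathrm{dir}(G)=\mathrm{dir}(P)$. If not, (3) gives a form $\omega$ that vanishes on $\mathrm{dir}(G)$ but not on $\mathrm{dir}(P)$. Then $G$ is homogeneous, so it divides every homogeneous component of $P$. There are at least two nonzero components $P'$ and $P''$. Their exponent vectors form disjoint subsets of a linearly independent set, so (3) gives
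$$
\mathrm{dir}(G)\subseteq\mathrm{dir}(P')\cap\mathrm{dir}(P'')=0 .
$$
Then $G$ is a unit, a contradiction.

The element $G$ is prime in $\mathcal L[t]$. It does not divide the displayed numerator of $\psi_{ic}$, whose leading coefficient in $t$ is a unit of $\mathcal L$. Cross-multiplying the two expressions for $\psi_{ic}$ shows that $G$ divides some inverted sum $D$. By (3), $\mathrm{dir}(P_{ic})\subseteq\mathrm{dir}(D)$. Comparing dimensions, $D$ is exceptional and $\mathrm{dir}(D)=\mathrm{dir}(P_{ic})$. Different pairs $(i,c)$ thus need different exceptional sums, and $l\ge N$. ∎

### A.2 Proof for Step 2

We use three known facts. Here $\mathbb R_{\exp}$ is the ordered real field with exponentiation, and $\mathbb T$ is the ordered field of logarithmic-exponential transseries.

**(F1)** $\mathbb R_{\exp}$ is o-minimal (Wilkie, 1996). In particular, the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components.

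**(F2)** $\mathbb T$ is an elementary extension of $\mathbb R_{\exp}$ (van den Dries et al., 1997, 2001). Its elements are series $\sum_{\mathfrak m}c_{\mathfrak m}\mathfrak m$ with real coefficients, over an ordered group of monomials, with reverse well-ordered support. Each coefficient of a sum, a product, or a power series $\sum_l b_l\delta^l$ in an infinitesimal $\delta$ is a finite sum of products of the coefficients involved. Every element splits as $V=V^\uparrow+c+\delta$ into its infinite, constant and infinitesimal parts, and

$$
e^V=\mathfrak m\,e^c\sum_{l\ge0}\delta^l/l!\,,\qquad\text{where }\mathfrak m=e^{V^\uparrow}\text{ is a monomial.}\tag{4}
$$

**(F3)** $\mathbb T$ has no uncountable well-ordered or reverse well-ordered subset (Aschenbrenner and van den Dries, 2023, Corollary 5.20). In particular, every element has countable support.

*Proof of Theorem 1(a).* Suppose that the infimum is zero.

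**Uniform approximation on an interval.** Choose weights $\theta_1,\theta_2,\dots$ whose errors $d_1(f,g_{\theta_j})$ are summable. By (2), there is a point $a$ with $\int_0^{1/2}\mathrm{err}_{\theta_j}(a,t)\,dt\to0$. Fix it.

By (F1), the sets $\{t\in[0,\frac12]:\mathrm{err}_\theta(a,t)<\eta\}$ have at most $J$ components, where $J$ is independent of $\theta$ and $\eta$. For each $\eta>0$, one of these sets has measure at least $1/4$. It therefore contains a closed interval of the grid of mesh $1/(12J)$. There are finitely many grid intervals, so one of them, $I$, occurs for arbitrarily small $\eta$. Hence

$$
\forall\eta>0\ \ \exists\theta\ \ \forall t\in I:\quad\mathrm{err}_\theta(a,t)<\eta .
$$

This is a first-order sentence with real parameters, so it holds in $\mathbb T$. Take $\eta$ infinitesimal, and let $\theta$ be corresponding weights in $\mathbb T$. For every real $t_0\in I$, the constant term of $g_\theta(\gamma_a(t_0))$ is then $f(\gamma_a(t_0))$. Let $\mathcal C$ consist of the entries of $a$ and all coefficients of the entries of $\theta$. It is countable by (F3).

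**Tracking coefficients.** Fix a real $t_0\in I$, and write $R(t_0)=\{u(t_0):u\in R\}$. We claim that there is a ring $R$ of level at most $K$ over $\mathcal C$ such that every coefficient of every node value lies in $R(t_0)$.

Start with the ring of level 0, which covers the inputs and parameters, and process the gates in order. Sums, differences and products preserve the property. So does ReLU, which returns its argument or 0.

At a softmax gate of arity $m$, subtract the largest argument from all arguments. This leaves the outputs unchanged and gives $V_1,\dots,V_m\le0$, with constant terms $u_j(t_0)$ for some $u_j\in R$. By (4), the coefficients of $e^{V_j}$ lie in $R(t_0)$. If $V_j^\uparrow\ne0$, then $e^{V_j}$ is infinitesimal. The set $A=\{j:V_j^\uparrow=0\}$ is nonempty, and

$$
\sum_je^{V_j}=D_0+\delta,\qquad D_0=\sum_{j\in A}e^{u_j(t_0)},
$$

where $\delta$ is infinitesimal with coefficients in $R(t_0)$. If $|A|<n$, then $1/D_0\in R(t_0)$. If $|A|=n$, the gate has arity $n$, and we pass to the next level by adjoining $1/\sum_je^{u_j}$. In both cases
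$$
(D_0+\delta)^{-1}=\sum_{l\ge0}(-\delta)^lD_0^{-l-1}
$$
has coefficients in $R(t_0)$, and so do the outputs of the gate. The level rises at most $K$ times, which proves the claim.

**Conclusion.** For each real $t_0\in I$, we have found a ring $R$ of level at most $K$ and a tuple $u\in R^N$ with $u(t_0)=f(\gamma_a(t_0))$. There are only countably many pairs $(R,u)$, so one pair serves for uncountably many $t_0$. By analyticity, $u=f\circ\gamma_a$ identically. Subtracting the polynomials $q_\nu\in R$ shows that $R$ contains all the functions of Lemma 6 with $\beta_{icj}=1$. This contradicts $K<N$. ∎

### A.3 Proof for Step 3

We use two effective results.

**(F4)** (Binyamini, 2014, Corollary 1, sharpening Gabrielov, 1999.) Let $\xi$ be a polynomial vector field on $\mathbb C^S$ of degree at most $\delta$. Let $P$ be a polynomial of degree at most $D$, where $D\ge S-1$. If $\xi(z)\ne0$ and $P$ does not vanish identically on the trajectory through $z$, its order of vanishing along that trajectory at $z$ is at most $2^{S+1}(D+(S-1)(\delta-1))^S$.

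**(F5)** (Jeronimo et al., 2013, Theorem 1.) Let $\mathcal Z\subset\mathbb R^S$, $S\ge2$, be compact and defined by $m$ polynomial equations and non-strict inequalities. Let the polynomial $G$ be positive on $\mathcal Z$. Suppose that all these polynomials have degree at most an even number $D$ and integer coefficients of absolute value at most $A$, where $A\ge2S+2m$. Then
$$
\min_{\mathcal Z}G\ge(16AD^S)^{-S2^SD^S}.
$$

*Proof of Theorem 1(b).* We may assume that $B$ is an integer. A *pattern* replaces each ReLU of $g$ by the identity or by zero. There are at most $2^s$ patterns.

Fix a pattern, and let $\tilde g_\theta$ be the resulting circuit. Form a ReLU-free circuit with input $t$ and parameters $(a,\theta)$ that computes
$$
h(t)=\tilde g_\theta(\gamma_a(t))-f(\gamma_a(t)),
$$
using (1) for $f$. It has $S=O(s+n^2d)=O(s)$ nodes. By adding unused parameters, we take the same $S$ for all patterns. Give each node a variable, and let $z_1,\dots,z_N$ be the variables of the outputs.

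**A polynomial vector field.** Define a derivation $\xi$ in these $S$ variables. Set $\xi t=1$, and let $\xi$ vanish on parameters. For gates $z=u\pm v$, $z=uv$ and $\pi=\mathrm{softmax}(u)$, set respectively

$$
\xi z=\xi u\pm\xi v,\qquad \xi z=u\,\xi v+v\,\xi u,\qquad \xi\pi_j=\pi_j\Big(\xi u_j-\sum_l\pi_l\,\xi u_l\Big).
$$

A gate with $m$ outputs raises the largest degree by at most 2. It multiplies the largest $\ell_1$ norm of the coefficients by at most $m+1\le2^m$. So the components of $\xi$ are integer polynomials of degree at most $2S$ and norm at most $2^S$. By induction,

$$
\deg\xi^kz_\nu\le1+2Sk,\qquad\|\xi^kz_\nu\|_1\le\big(2^S(1+2Sk)\big)^k.\tag{5}
$$

Let $\mathcal Z\subset\mathbb R^S$ be the compact set defined by the following $O(S)$ conditions:

- the equation of every arithmetic gate holds;
- the outputs of each softmax gate are nonnegative and sum to 1;
- the outputs of the softmax gates of $f$ satisfy $3n\pi_j\ge1$;
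- every variable has absolute value at most $B^{2^S}$.

Suppose that $a\in[0,\frac12]^N$, $t\in[0,\frac12]$ and $\|\theta\|_\infty\le B$. Then the true node values $z(t)$ lie in $\mathcal Z$, because the scores of $f$ lie in $[0,1]$ and each gate at most squares a bound that is at least 2. Moreover, $h_\nu^{(k)}(t)=(\xi^kz_\nu)(z(t))$.

**No common zero.** Put $r=2(2S)^{2S}$. We claim that
$$
G=\sum_{\nu=1}^N\sum_{k=0}^r(\xi^kz_\nu)^2
$$
is positive on $\mathcal Z$.

Let $z^*\in\mathcal Z$, and let $t^*$ be its $t$-coordinate. This point need not satisfy the softmax equations. Read the parameters from $z^*$, and replace each softmax gate by

$$
\pi_j=\frac{\beta_je^{u_j}}{\sum_l\beta_le^{u_l}},\qquad\text{with constants }\beta_j=\pi_j^*e^{-u_j^*}\ge0 .
$$

By induction on the gates, the nodes of the modified circuit are analytic in $t\in\mathbb R$, equal $z^*$ at $t^*$, and form a trajectory of $\xi$.

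Terms with $\beta_j=0$ disappear, and positive $\beta_j$ can be absorbed into the exponents. So the outputs of the modified $\tilde g$ lie in a ring of level at most $K$ over $\mathbb R$. The outputs of the modified $f$ are $q_\nu+\psi_\nu$, with all $\beta$ positive. By Lemma 6, some $z_\nu$ does not vanish identically on the trajectory. Since $\xi t=1$, we may apply (F4) with $D=S$ and $\delta=2S$. The order of vanishing is at most $2^{S+1}(2S^2)^S=r$, so $G(z^*)>0$.

**A large derivative.** By (5), we can apply (F5) with $D=2^{O(s\log s)}$ and $A=B^{2^{O(s\log s)}}$. Evaluating $G$ at $z(0)$ gives an index $\nu$ and an order $k\le r$ with
$$
|h_\nu^{(k)}(0)|\ge\kappa,\qquad\kappa=B^{-2^{O(s^2\log s)}} .
$$
Also by (5), all derivatives of $h$ of order at most $r+1$ are bounded on $[0,\frac12]$ by $\Lambda=B^{2^{O(s\log s)}}$. The numbers $\kappa\le1\le\Lambda$ can be chosen to depend only on $s$ and $B$. Put $\ell=\kappa/(2\Lambda)$. For every pattern and every admissible $(a,\theta)$, there are thus $\nu$ and $k\le r$ with

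$$
|h_\nu^{(k)}(t)|\ge\kappa/2\qquad\text{for all }t\in[0,\ell].\tag{6}
$$

**From derivatives to error.** Fix $a$ and $\theta$, and put $\eta=\frac2\ell\int_0^\ell\mathrm{err}_\theta(a,t)\,dt$. By Markov's inequality, $\mathrm{err}_\theta(a,t)\le\eta$ on at least half of $[0,\ell]$. On a subset $Y$ of these points of measure at least $\mu=\ell\,2^{-s-1}$, the ReLUs of $g_\theta$ follow a single pattern. Take $h$, $\nu$ and $k$ as in (6) for that pattern. Then $|h_\nu|\le\eta$ on $Y$.

We can choose $k+1$ points of $Y$ at mutual distance at least $\mu/(3r)$, because any $r$ points exclude a set of measure at most $2\mu/3$. The divided difference of $h_\nu$ at these points equals $h_\nu^{(k)}(t)/k!$ for some $t\in[0,\ell]$. Its absolute value is at most $(k+1)\,\eta\,(3r/\mu)^k$. Hence

$$
\eta\ \ge\ \frac{\kappa}{2\,(r+1)!}\Big(\frac{\mu}{3r}\Big)^r=B^{-2^{O(s^2\log s)}} .
$$

This holds for every $a\in[0,\frac12]^N$. The inner integral in (2) is at least $\ell\eta/2$, and the outer domain has volume $2^{-N}$. Therefore $d_1(f,g_\theta)\ge B^{-2^{O(s^2\log s)}}$. ∎

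## B Proofs for Section 4

In every construction, the positional encoding stores the one-hot position vector $\chi\in\{0,1\}^n$ in coordinates that are never changed.

A block without heads can then apply a different affine map $T_i$ at each position $i$. To see this, let $u_i=T_i(z)-z$, and let $R$ bound the coordinates of all $u_i$ at all tokens and for all inputs in the cube. The feed-forward layer adds

$$
\sum_{i=1}^n\Big[\mathrm{ReLU}\big(u_i-R(1-\chi_i)\big)-\mathrm{ReLU}\big(-u_i-R(1-\chi_i)\big)\Big],
$$

which equals $u_i$ at position $i$. We use such blocks freely to copy, rescale and clear coordinates. A head with $W_Q=0$ is called *uniform*. It averages the values over each row of the mask.

### B.1 Proof of Theorem 2

Suppose that each token $j$ holds the state $Z_j$ of the dense Transformer. We simulate one dense block in additional scratch coordinates.

**Gather.** Token $j$ writes $Z_j$ in slot $j$ of a buffer with $n$ slots, and zero in the other slots. One uniform head gives every global token the vector $(Z_1,\dots,Z_n)/n$.

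**Attend.** Distribute the $nH$ pairs $(i,h)$ among the global tokens, with at most $\lceil nH/k\rceil$ pairs each. If $(i,h)$ is the $b$-th pair of a global token, that token prepares a $b$-th query vector with $H$ slots. Slot $h$ contains $Z_iW_Q^h$, and the other slots are zero.

The $b$-th new head uses these queries, the keys $(Z_jW_K^1,\dots,Z_jW_K^H)$ and the values $(Z_jW_V^1,\dots,Z_jW_V^H)$. It writes to its own scratch area. The row of the global token is full, so slot $h$ of its result is exactly the output of dense head $h$ at token $i$.

**Return.** Each global token multiplies its result for $(i,h)$ by $W_O^{h\top}$ and adds it to slot $i$ of an outgoing buffer. All other tokens set this buffer to zero. Every token attends to all global tokens, so a second uniform head gives token $i$ the sum of the buffers divided by the length of row $i$. Token $i$ rescales slot $i$, adds it to $Z_i$ and clears the scratch coordinates. The original feed-forward layer is then applied.

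This takes $O(1)$ blocks and $\lceil nH/k\rceil+2$ heads for each dense block. ∎

### B.2 Proof of Theorem 4

An *$m$-program* has finitely many real registers, which initially hold the entries of $X$ and zeros. Each instruction overwrites one register with an affine function of the registers, with the ReLU of a register, or with

$$
\sum_{j=1}^{m'}\mathrm{softmax}\big(\langle\mathbf q,\mathbf k_1\rangle,\dots,\langle\mathbf q,\mathbf k_{m'}\rangle\big)_j\,v_j,\qquad m'\le m.\tag{7}
$$

The entries of $\mathbf q$ and $\mathbf k_j$ and the scalars $v_j$ are registers. Every $M'$-Transformer is a $\Delta(M')$-program.

**Lemma 7.** *Let $M$ be connected with $\Delta(M)\ge m$. An $m$-program with $T$ instructions is computed exactly on the cube by an $M$-Transformer with $O(n(T+nd))$ blocks of at most one head each. Its dimensions and weights are bounded in terms of $n$, the number of registers, the dimensions in (7), and bounds on the program's coefficients and register values.*

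*Proof.* If $M_{jl}=1$, token $l$ can send a number to token $j$. It writes the number in a scratch coordinate, every other token writes zero, a uniform head is applied, and token $j$ rescales the result. By connectivity, $n-1$ such moves broadcast a number from any token to all tokens.

Broadcast all the inputs, and maintain a copy of all registers at every token. Affine and ReLU instructions need only a feed-forward layer.

For (7), let $\Delta=\Delta(M)$. Replace the last term by $\Delta-m'+1$ copies of it, each with its score lowered by $\log(\Delta-m'+1)$. This needs one extra query and key coordinate and does not change the result. Choose a row $i$ of length $\Delta$. The $j$-th token in this row prepares the $j$-th key and value, and tokens outside the row prepare zeros. One head now computes (7) at token $i$, which broadcasts the result.

The scratch coordinates are cleared after every instruction. At the end, each token selects its own output registers. ∎

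Lemma 7 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

For $3\Rightarrow1$, suppose that $m=\Delta(M')>\Delta(M)$, so that $m\ge2$. Let $F$ apply $f_{m,d}$ to the first $m$ tokens and output zero at the others. By Lemma 7, $F$ is computed on the cube by an $M'$-Transformer.

An architecture with mask $M$ is a circuit whose softmax gates all have arity less than $m$. Keep its outputs at the first $m$ tokens, and regard the inputs of the other tokens as further parameters. The circuit version of Theorem 1(a), with $m$ in place of $n$, bounds its $L^1$ distance from $f_{m,d}$ below by a positive constant, uniformly in all parameters. Integrating over the other tokens shows that the architecture does not reproduce $F$. ∎

### B.3 Proof of Theorem 5

We approximate one instruction (7) of arity $n$ by a 2-program, uniformly for arguments in a compact set. The method is Newton's iteration for division, a familiar device in Transformer constructions (Giannou et al., 2023). We modify it so that the weights stay bounded.

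**Exact multiplication by the denominator.** Let $\sigma$ be the sigmoid, and put $s_j=\langle\mathbf q,\mathbf k_j\rangle$ and $\sigma_j=\sigma(s_j)$. An instruction of arity 2 with keys $\mathbf k_j$ and $0$ multiplies any register exactly by $\sigma_j$ or by $1-\sigma_j$. A 2-program can therefore multiply any register by

$$
\omega_j=\sigma_j\prod_{l\ne j}(1-\sigma_l)=e^{s_j}\prod_{l}(1-\sigma_l),
$$

and hence by $W=\sum_j\omega_j$. The desired output is $b/W$, where $b=\sum_j\omega_jv_j$ is computed exactly.

We have $0<W\le1$, since $W$ is the probability that exactly one of $n$ independent coins with biases $\sigma_j$ shows heads. By compactness, $W\ge1-\rho_0$ for some constant $\rho_0\in(0,1)$. Scale the values by a constant so that $|b|\le\rho_0$, and undo the scaling at the end.

**Iteration.** Let $\tau(u)=4\sigma(u)-2=2\tanh(u/2)$. For registers $y$ and $u$, the product $y\,\tau(u)$ is one instruction of arity 2, with scores $(u,0)$ and values $(2y,-2y)$. Start from $(y,o)=(1,0)$ and repeat

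$$
(y,o)\ \leftarrow\ \big(y+y\,\tau(1-Wy),\ \ o+y\,\tau(b-Wo)\big).
$$

The residuals $\delta=1-Wy$ and $\zeta=b-Wo$ become $\Phi(\delta,\delta)$ and $\Phi(\delta,\zeta)$, where
$$
\Phi(\delta,\zeta)=\zeta-(1-\delta)\,\tau(\zeta).
$$
The function $\Phi$ is odd in $\zeta$. On $[0,1]^2$ it is nonnegative and nondecreasing in both variables, because $\tau(0)=0$ and $0\le\tau'\le1$. Since $\tau(\rho)\ge\rho-\rho^3/12$, for $\rho\in[0,1]$ we have

$$
\Phi(\rho,\rho)\le\rho^2+\frac{(1-\rho)\rho^3}{12}\le\rho^{3/2}.
$$

The last inequality follows from $\rho^{3/2}-\rho^2\ge\rho^{3/2}(1-\rho)/2$.

After $T$ rounds, $\delta\ge0$, and both $\delta$ and $|\zeta|$ are at most $\rho_0^{(3/2)^T}$. Thus
$$
|o-b/W|\le\frac{\rho_0^{(3/2)^T}}{1-\rho_0}.
$$
The values $y=(1-\delta)/W$ and $o=(b-\zeta)/W$ stay bounded, and all rounds use the same registers and coefficients.

**Conclusion.** The dense Transformer $F$ is a fixed $n$-program whose instructions are locally Lipschitz. Apply the construction to each attention instruction, taking as the compact set all arguments within distance 1 of those that occur on the cube. By induction on the instructions, a sufficiently small error $\eta$ in each of them gives a total error of at most $C_F\,\eta$. So $T=O(\log\log(1/\epsilon))$ rounds per instruction suffice. Lemma 7 converts the resulting 2-program into the required $M$-Transformer. ∎
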